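# Learning a Manifold from the Hotspots of Its Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Niyogi, Smale and Weinberger model noisy data by pushing a density on the normal bundle of a submanifold $M\subset\mathbb R^D$ down to $\mathbb R^D$. They recover the homology of $M$ when the noise is Gaussian and small. They also observe that the resulting density can blow up at "hotspots" away from $M$, which their algorithm must discard. We ask what the hotspots say about $M$, and show that they determine every generic smooth $M$ of dimension and codimension at least two. Consequently the noise may have an unknown law that varies from point to point, and need not be small or centered. From $n$ samples we recover the homology of $M$, and $M$ itself to within $n^{-2+o(1)}$. The exponent $2$ is optimal, even for known Gaussian noise and a manifold known up to translation.

## 1 Introduction

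Methods for learning a manifold from noisy data usually look for it where the data are concentrated. Niyogi, Smale and Weinberger [16] (henceforth NSW) make this precise in a model where a point of the manifold is displaced along a random normal vector. For small Gaussian displacements, they remove outlying points and compute the homology of what remains.

Their model has a peculiarity. Take a circle in the plane. All its normal lines meet at the center, so the density of the data is infinite there, however small the noise. NSW call such a point a *hotspot*, and tune their cleaning procedure to remove it. For an ellipse, the hotspots fill out the evolute. Changing the law of the noise changes the intensity of the hotspots, but it does not move them. This suggests two questions.

1. Do the hotspots determine the manifold?
2. If so, how accurately can the manifold be learned from them when the law of the noise is unknown?

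In the plane the first answer is no, since parallel curves share an evolute. But parallel copies of a manifold come from parallel normal vector fields, and the curvature of the normal bundle can obstruct these. We show that the answer is yes for a generic manifold whose dimension and codimension are at least two.

The second answer comes from the shape of the singularity. Near a typical hotspot, the hotspots form a hypersurface, and on one side of it the density grows like the inverse square root of the distance. A layer of thickness $\delta$ therefore has mass about $\sqrt\delta$, and a sample of size $n$ resolves $\delta\approx n^{-2}$. We prove that this accuracy passes from the hotspots to the manifold.

Earlier work on normal noise keeps the data away from the hotspots, or cleans such data out. For noise of fixed size and known uniform law, Genovese et al. [11] obtain the rate $(\log n/n)^{2/(d+2)}$ for $d$-manifolds. Aizenbud and Sober [2] obtain $n^{-k/(2k+d)}$ for uniform samples from a tube around a $C^k$ manifold. Neither rate is faster than $n^{-1/2}$ when $d\ge2$. For bounded centered noise of unknown law, Aamari and Levrard [1] prove a minimax lower bound of order $n^{-k/(k+d)}$. Vanishing noise is treated in [18, 19], homology inference in [3, 4], and additive noise of fixed size, where the rates are logarithmic, in [5, 10, 12].

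The exponent $2$ is familiar from location problems with singular densities [14] and from boundary regression [15]. Hotspots turn out to be focal points, whose geometry is classical (see [7, 17]). We have not found in the literature either the uniqueness theorem below or the use of focal points to estimate a manifold.

## 2 Problem Formulation and Results

Fix $d\geq2$ and $D$ with $m=D-d\ge2$. A *manifold* is a compact $d$-dimensional submanifold of $\mathbb R^D$ without boundary. It may be disconnected, and is $C^\infty$ unless we say otherwise.

### 2.1 The Noise Model

Let $T_x$ and $N_x$ be the tangent and normal vector spaces at $x\in M$. Give the normal bundle $NM$ its natural measure $dx\,dy$, and let $\Phi(x,y)=x+y$. We call $M$ a *core* of the probability distribution $\mu$ if

$$\mu=\Phi_*(P\,dx\,dy)+Q(z)\,dz,$$

where $P$ and $Q$ are bounded and nonnegative, and $P$ is bounded away from zero on each compact subset of $NM$.

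The strong variance condition of NSW is the case where $Q=0$, the marginal of $P$ on $M$ is bounded above and below, and $P(y|x)$ is a centered Gaussian. The term $Q$ allows for arbitrary bounded clutter. Every distribution with core $M$ is at most a constant multiple of

$$\nu_M=\Phi_*(dx\,dy)+dz.$$

#### 2.1.1 Hotspots and Focal Points

A *hotspot* of $\mu$ is a point $z$ with $\mu(B_h(z))/h^D\to\infty$ as $h\to0$.

Let $\mathrm{II}$ be the second fundamental form. For $y\in N_x$, define the shape operator $A_y$ and the symmetric cubic form $\Gamma_y$ by

$$\langle A_yv,w\rangle=\langle \mathrm{II}(v,w),y\rangle,\qquad \Gamma_y(u,v,w)=\langle(\nabla_u\mathrm{II})(v,w),y\rangle .$$

The normal connection $\nabla^\perp$ splits the tangent space of $NM$ into a horizontal part $T_x$ and a vertical part $N_x$. In this splitting,

$$d\Phi=(I-A_y)\oplus I. \tag{1}$$

The *focal set* $F(M)$ is the set of critical values of $\Phi$. For a unit vector $v$, we say that $x$ *focuses at* $(z,v)$ if

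$$y=z-x\in N_x,\qquad v\in T_x,\qquad A_yv=v.$$

Equivalently, $\Phi(x,y)=z$ and $v$ is orthogonal to the image of $d\Phi$.

#### 2.1.2 Generic Manifolds

Let $\lambda_j$ and $v_j$ be the eigenvalues and orthonormal eigenvectors of $A_y$. Put $\Delta_j=\prod_{i\ne j}(\lambda_j-\lambda_i)$ and

$$q(x,y)=\prod_{j=1}^d\Big(\Delta_j^5\;\Gamma_y(v_j,v_j,v_j)^2\sum_{i\ne j}|\mathrm{II}(v_i,v_j)|^2\Big).$$

The matrix $\Delta_jv_jv_j^T$ is the adjugate of $\lambda_jI-A_y$. Hence the $j$th factor is a fixed polynomial in $\lambda_j$, $y$, $\mathrm{II}$ and $\nabla\mathrm{II}$. By symmetry in the eigenvalues, $q$ is a polynomial in $y$, $\mathrm{II}$ and $\nabla\mathrm{II}$, homogeneous in $y$. It is not the zero polynomial, since $d\ge2$.

We call $M$ *generic* if the following hold.

- **(G1)** For each $x$, some $A_y$ with $y\in N_x$ is invertible.
- **(G2)** The function $q$ has no zero of infinite order on $NM$.
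- **(G3)** (a) No two points focus at the same $(z,v)$. (b) If $x$ focuses at $(x+y,v)$, no unit vector $w\in T_x$ satisfies all of $A_yw=w$, $\mathrm{II}(v,w)=0$ and $\Gamma_y(v,w,\cdot)=0$.
- **(G4)** For each affine $m$-plane $L$, only finitely many points focus at some $(z,v)$ with $z\in L$ and $v\perp L$.
- **(G5)** No open subset of $M$ carries a nonzero normal field $\eta$ with $\nabla^\perp\eta=0$.

Proposition 4.1 shows that these conditions hold for a residual, hence dense, set of embeddings of any closed $d$-manifold.

### 2.2 Main Theorem

**Theorem 2.1 (Main Theorem).** *There is an estimator $\hat M_n$, depending only on $d$ and an i.i.d. sample of size $n$, with the following property. Let $M$ be generic, let $\mu$ be any distribution with core $M$, and fix $0<\gamma<1$ and $k\ge0$. For all sufficiently large $n$, with probability at least $1-n^{-2}$,*

$$\hat M_n=\{x+\xi(x):x\in M\}\quad\text{for a normal field }\xi\text{ with }\|\xi\|_{C^k}\le n^{-2+\gamma}.$$

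*In particular, $\hat M_n$ is isotopic to $M$, has the same homology, and lies within Hausdorff distance $n^{-2+\gamma}$ of it.*

We add some remarks on the hypotheses.

1. The proof uses the lower bound on $P$ only near critical points of $\Phi$, where $|y|$ is at least the reach $\tau$ of $M$. The theorem thus remains true if every data point is displaced by more than $\tau/2$.

2. The sample size needed depends on $M$ and $\mu$, as it must, since $P$ may be arbitrarily small. In this respect our guarantee is weaker than uniform ones such as those of NSW. It also relies on the noise being exactly normal.

3. Some restriction on dimensions is necessary. If $\eta$ is a small parallel normal field, then $M$ and $\{x+\eta(x)\}$ have the same affine normal planes, and so are cores of the same distributions. Every hypersurface has such a field. So does every closed curve when $D$ is even, since a rotation of an odd dimensional space fixes a vector.

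4. Without genericity, even the homology is undetermined. Take a closed curve $x(s)$ in $\mathbb R^3\subset\mathbb R^4$ whose normal holonomy in $\mathbb R^3$ is a half turn. It has a parallel normal frame in which $e_1$ is constant, while $e_2,e_3$ change sign after one circuit. For small $r$, consider the partial tubes (compare [6])
$$x(s)+r(\cos\theta\,e_1+\sin\theta\,e_2)+u\,e_3 .$$
For $u=0$ this is a Klein bottle, and for $u=r$ it is a torus covering the bottle twice. The affine normal plane at $(s,\theta)$ does not depend on $u$. So every distribution with the Klein bottle as a core also has the torus as a core.

The geometric fact behind the theorem answers our first question.

**Theorem 2.2.** *The hotspots of any distribution with core $M$ form exactly the set $F(M)$. If $M$ is generic, every $C^3$ manifold $M'$ with $F(M)\subset F(M')$ contains $M$.*

Thus $M$ is the smallest manifold that accounts for the hotspots. No genericity is required of $M'$. Finally, the exponent in Theorem 2.1 cannot be improved.

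**Theorem 2.3.** *Fix any manifold $M$ and any $\sigma>0$. For $a\in\mathbb R^D$, let $\mu_a$ be the distribution of NSW with uniform marginal on $M+a$ and Gaussian normal noise of variance $\sigma^2$. For any estimator, the set of $a$ for which $n^2d_H(\hat M_n,M+a)\to0$ in $\mu_a$-probability has Lebesgue measure zero.*

## 3 The Estimation Procedure

We select the simplest manifold that explains every concentration of points in the sample. Let $\ell_n=(\log n)^{D+2}$.

1. A *test set* is a set $E=\{z:|z-a|\le h,\ |f(z)|\le\delta\}$, where $f$ is a polynomial of degree at most $\log n$. The numbers $h,\delta$, the coordinates of $a$ and the coefficients of $f$ must lie in $n^{-3}\mathbb Z\cap[-n,n]$. Count the number $\#E$ of sample points in each test set.

2. Call a manifold $M'$ *admissible* if $\#E\le\ell_n\,(1+n\,\nu_{M'}(E))$ for every test set $E$.

3. Let $\kappa_s(M')$ be the least positive integer $j$ such that $M'$ lies in $\{|z|\le j\}$, has reach at least $1/j$, and satisfies $|\nabla^i\mathrm{II}|\le j$ for $0\le i\le s$. Let $b_0(M')$ be its number of components.

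4. Return an admissible manifold $\hat M_n$ for which $(\kappa_2,b_0,\kappa_3,\kappa_4,\dots,\kappa_n)$ is lexicographically least. If none is admissible, return a fixed sphere.

### 3.1 Remarks on the Procedure

Ties are broken by a fixed rule depending on the counts. These take finitely many values, so $\hat M_n$ is measurable. Minimizing complexity subject to agreement with the data is an old idea (see Donoho [8]). We make no claim of computational efficiency.

Call a sample *typical* if, for every test set,

$$|\#E-n\mu(E)|\le\tfrac12n\mu(E)+\ell_n. \tag{2}$$

**Lemma 3.1.** *For large $n$, the sample is typical with probability at least $1-n^{-2}$, and the core $M$ is admissible for every typical sample.*

PROOF: By Bernstein's inequality, (2) fails for a given $E$ with probability at most $2e^{-c\ell_n}$. There are $\exp O((\log n)^{D+1})$ test sets, so a union bound gives the first claim. The second follows from (2) and $\mu\le C\nu_M$. □

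## 4 Analysis of the Focal Set

### 4.1 The Conditions are Generic

**Proposition 4.1.** *Conditions (G1)–(G5) hold on a residual subset of the space of $C^\infty$ embeddings of any closed $d$-manifold in $\mathbb R^D$.*

PROOF: We use the multijet transversality theorem [13, II.4.13] in the following form. A condition on the jets at $r$ distinct points, semialgebraic in local coordinates and of codimension greater than $rd$, is nowhere met by a residual set of embeddings.

After a rigid motion, a germ of submanifold is the graph of a map $f:\mathbb R^d\to\mathbb R^m$ with $f(u)=O(|u|^2)$. At the origin, $\mathrm{II}$ and $\nabla\mathrm{II}$ are the second and third derivatives of $f$, and may be prescribed freely.

*(G1).* Waterhouse [21] proved that the pairs of complex symmetric $d\times d$ matrices with $\det(sA+tB)\equiv0$ form an algebraic set of codimension $d+1$. The real pairs have at least that codimension. Since $m\ge2$, so does the failure of (G1).

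*(G2).* The argument is of a type due to Tougeron [20]. On a graph, write $q=q(u,y)$ using Gram–Schmidt frames. Its Taylor coefficients in $u$ at $0$ are polynomials in $y$ and the Taylor coefficients of $f$. Let $X_k$ be the algebraic set of $(k+3)$-jets of $f$ for which those of order at most $k$ vanish identically in $y$. Since $q$ is polynomial in $y$, a zero of infinite order over $u=0$ puts the jet in every $X_k$.

Any finite jet extends to a polynomial $f$ with $q\not\equiv0$, because we may also prescribe the $3$-jet of $f$ at another point. For this $f$ the function $q$ is analytic, so the jet of $f$ lies outside $X_l$ for large $l$. Now let $Y$ be an irreducible component of $X_k$. Its preimage among $(l+3)$-jets is the product of $Y$ with a vector space, hence irreducible, and is not contained in $X_l$ for large $l$. Since $X_l$ lies in the union of these preimages, it has larger codimension than $X_k$. Eventually the codimension exceeds $d$.

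*(G3a) and (G4).* Focusing at a fixed $(z,v)$ imposes $m$ conditions on the tangent plane, then $d$ on the point, then $d$ on $\mathrm{II}$ (necessarily $y\neq0$). Its codimension is therefore $D+d$. The failure of (G3a) has codimension at least $2(D+d)-(2D-1)=2d+1$.

For fixed $L$, the pairs $(z,v)$ in (G4) depend on $D-1$ parameters, and $L$ itself depends on $(m+1)d$. Having $r$ points as in (G4) thus has codimension at least $r(d+1)-(m+1)d$. This exceeds $rd$ when $r>(m+1)d$.

*(G3b).* At a violation, $\langle v,w\rangle=\langle\mathrm{II}(v,w),y\rangle=0$. So $(y,v,w)$ depends on $m+2d-3$ parameters. The equation $\mathrm{II}(v,w)=0$ imposes $m$ conditions, each of the two eigenvector equations imposes $d-1$ more, and $\Gamma_y(v,w,\cdot)=0$ imposes $d$. The codimension is at least $d+1$.

*(G5).* Fix a coordinate ball $O$ from a countable base. By continuity of parallel transport, having no nonzero parallel normal field on $O$ is an open condition. We show that it is dense.

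First we construct an example $f_1$ over a ball $U\subset\mathbb R^d$. Let $f_1$ vanish outside $m-1$ small disjoint balls. On the $i$th, let it take values in $\operatorname{span}(e_1,e_{i+1})$ and equal $u_1^2e_1+u_1u_2e_{i+1}$ near the center, in centered coordinates. The two shape operators at the center do not commute. By the Ricci equation, a parallel normal field is orthogonal to $e_1$ and $e_{i+1}$ there, and is therefore constant over that ball. It is also constant on the connected complement of the balls. So it vanishes.

Now write part of $O$ as the graph of $f_0$. Consider $f_0+t\chi(f_1-f_0)$, where the cutoff $\chi$ equals $1$ on a small ball $U$. Choose finitely many loops in $U$, with a common base point, whose normal holonomies $R_i(t)$ have no common nonzero fixed vector at $t=1$. The function $\det\sum_i(R_i(t)-I)^T(R_i(t)-I)$ is analytic in $t$ and nonzero at $1$. It is therefore nonzero for arbitrarily small $t$. □

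### 4.2 A Separation Lemma

The next lemma will keep one sheet of the focal set from masking another.

**Lemma 4.1.** *Let $M$ be generic and $K\subset NM$ compact. There is $c>0$ such that, whenever $p,p'\in K$, $|v|=1$ and $d\Phi_p^*v=0$,*

$$|\Phi(p')-\Phi(p)|+|d\Phi_{p'}^*v|\ge c\,\operatorname{dist}(p,p').$$

PROOF: By (G3a), the left side vanishes only at $p'=p$. By compactness, it suffices to show that $p'\mapsto(\Phi(p'),d\Phi^*_{p'}v)$ has injective derivative at $p=(x,y)$.

By (1), a kernel vector of $d\Phi_p$ is a horizontal $w$ with $A_yw=w$. Also $d\Phi^*v=((I-A_y)v^\top,v^\perp)$, where $v^\top$ and $v^\perp$ are the tangential and normal parts of $v$. The derivative of this along $w$ is $(-\Gamma_y(v,w,\cdot),-\mathrm{II}(v,w))$, which is nonzero for $w\ne0$ by (G3b). □

### 4.3 Proof of Theorem 2.2

The map $\Phi$ is proper, so $\mu$ has bounded density near any regular value. At a critical point over $z$, take coordinates whose first axis lies in $\ker d\Phi$. A box with sides $c\sqrt h,ch,\dots,ch$ is mapped into $B_h(z)$. Hence, for small $h$,

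$$\mu(B_h(z))\ge c\,h^{D-1/2}\qquad(z\in F(M)). \tag{3}$$

This proves the first statement. For the second, since $M'$ is closed, it suffices to show that $M'$ meets every nonempty open set $O\subset M$.

*Part 1: a common sheet.* Where $1$ is a simple eigenvalue $\lambda$ of $A_y$, the critical set of $\Phi$ is $\{\lambda=1\}$. Since $\lambda$ is homogeneous in $y$, this is a hypersurface that submerses onto an open part of $M$. The derivative of $\lambda$ along the kernel direction $v$ is $\Gamma_y(v,v,v)$. Where this is nonzero, $\Phi$ immerses the hypersurface.

By (G2), choose $(x,y)$ over $O$ with $q\ne0$. Rescale $y$, changing its sign if necessary, so that the largest eigenvalue is $1$. A small piece of the critical set near this point is embedded by $\Phi$ as a hypersurface $S\subset F(M)\subset F(M')$.

The normal map $\Phi'$ of $M'$ is $C^2$. We use Federer's version of Sard's theorem [9, 3.4.3]: a $C^k$ map on an $N$-manifold sends the points of rank at most $r<N$ to a set of zero Hausdorff measure in dimension $r+(N-r)/k$. Thus the points where $\Phi'$ has rank at most $D-2$ have $\mathcal H^{D-1}$-null image. The remaining critical points form a $C^1$ hypersurface $\Sigma'$. The points where $\Phi'|_{\Sigma'}$ is not an immersion also have null image.

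So $F(M')$ is a countable union of compact sets, each either null or contained in an embedded open piece of $\Sigma'$. By Baire's theorem, one of the latter contains an open part of $S$. After shrinking, $S$ is the embedded image of an open piece of each critical set. We obtain $C^1$ submersions $\pi:S\to O$ and $\pi':S\to M'$ by taking foot points. If $v(z)$ is a unit normal to $S$, then both $\pi(z)$ and $\pi'(z)$ focus at $(z,v(z))$, because both differentials have image $T_zS$.

*Part 2: common normal planes.* Shrink $S$ so that $\pi'$ is a coordinate projection with connected fibers. The fiber over $x'$ lies in the affine normal plane $L$ of $M'$ at $x'$, and $v(z)\perp L$ along it. By (G4), $\pi$ is constant on this fiber. Hence $\pi=\theta\circ\pi'$ for a $C^1$ submersion $\theta$ between $d$-manifolds. Shrinking again, $\theta$ is a diffeomorphism.

For $x=\theta(x')$, the common fiber is an open piece of $\{x+y:y\in N_x,\ \lambda_1(y)=1\}$, where $\lambda_1$ is the largest eigenvalue. If it lay in a hyperplane of $x+N_x$, homogeneity would make $\lambda_1$ locally linear. But the Hessian of $\lambda_1$ is

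$$\eta\mapsto2\sum_{i\ne1}\frac{\langle\mathrm{II}(v_1,v_i),\eta\rangle^2}{\lambda_1-\lambda_i},$$

which is nonzero because $q\ne0$. So the fiber affinely spans $x+N_x$, and $x+N_x=L$.

*Part 3: common points.* The field $\eta(x)=\theta^{-1}(x)-x$ is therefore normal to $M$. The derivative of $x+\eta(x)$ takes values in the tangent space of $M'$, which equals $T_x$. Thus $\nabla^\perp\eta=0$, and $\eta=0$ by (G5). So $M'$ meets $O$. □

## 5 Analysis of the Estimator

Until Section 5.5, $M$ is generic and is a core of $\mu$. The index $n$ may run through any infinite set of integers.

### 5.1 Convergence

**Lemma 5.1.** *Along any sequence of typical samples, $\hat M_n$ is eventually the graph of a normal field $\xi_n$ on $M$, and $\xi_n\to0$ in every $C^s$ norm.*

PROOF: Manifolds with bounded $\kappa_s$ are locally graphs over discs of a fixed size, with uniform $C^{s+2}$ bounds. By Arzelà–Ascoli they subconverge in $C^{s+1}$. The bounds defining $\kappa_s$ pass to the limit. For the top derivative this follows from weak-$*$ lower semicontinuity, since $\nabla^s\mathrm{II}$ is affine in the derivatives of order $s+2$.

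Since $M$ is admissible, $\kappa_2(\hat M_n)\le\kappa_2(M)$. Let $M'$ be a subsequential $C^3$ limit, and suppose $z\in F(M)\setminus F(M')$. Then $z$ is a regular value of the limiting normal map, so along the subsequence the measures $\nu_{\hat M_n}$ have uniformly bounded densities near $z$. Choose a ball $E$ which is a test set (take $f=0$), with $B_h(z)\subset E\subset B_{2h}(z)$ for $h=n^{-1/D}$. Admissibility gives $\#E\le C\ell_n$, whereas (2) and (3) give $\#E\ge cn^{1/(2D)}-\ell_n$. This is a contradiction.

So $F(M)\subset F(M')$, and by Theorem 2.2, $M$ is a union of components of $M'$. Semicontinuity now gives $\kappa_2(M)\le\liminf\kappa_2(\hat M_n)$. These are integers, so $\kappa_2(\hat M_n)=\kappa_2(M)$ eventually. The lexicographic rule then gives $b_0(\hat M_n)\le b_0(M)$, which forces every limit $M'$ to equal $M$.

The first two entries of the lists of $\hat M_n$ and $M$ thus agree eventually. If all entries before $\kappa_s$ agree, then $\kappa_s(\hat M_n)\le\kappa_s(M)$, and semicontinuity again gives eventual equality. By induction every $\kappa_s(\hat M_n)$ is bounded, and $\hat M_n\to M$ smoothly. □

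The rate comes from the following deterministic statement.

**Proposition 5.1.** *Fix $0<\gamma<1$. Let $M_n$ be the graph of a normal field $\xi_n$ tending to $0$ in every $C^s$, and suppose $\epsilon_n=\sup|\xi_n|\ge n^{-2+\gamma}$. Then for large $n$ there is a test set $E$ with*

$$n\mu(E)\ge n^{\gamma/8}\qquad\text{and}\qquad n\nu_{M_n}(E)\le n^{o(1)}.$$

We prove this in the next two subsections.

### 5.2 Finding a Sheet that Moves

Drop the index from $\xi_n$ and $\epsilon_n$. Write $a\preceq b$ if, for each $\alpha>0$, we have $a\le\epsilon^{-\alpha}b$ for all large $n$. For functions, the bound is uniform on the domain in question. Since $\epsilon\ge n^{-2}$, this implies $a\le n^{o(1)}b$. A quantity that is $\preceq\epsilon$ or $\preceq n^{-c}$ is negligible beside one that is $\succeq1$.

The interpolation inequality $\|\xi\|_{C^k}\le C\epsilon^{1-k/s}\|\xi\|_{C^s}^{k/s}$ gives

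$$\|\xi\|_{C^k}\preceq\epsilon\quad\text{for every }k. \tag{4}$$

Define $g(x,y)\in T_x$ by $\langle g(x,y),e\rangle=\langle\nabla^\perp_e\xi,y\rangle$. The tangent vectors of $M_n$ are $(I-A_\xi)e+\nabla_e^\perp\xi$, so its normal vectors are $y-(I-A_\xi)^{-1}g(x,y)$ for $y\in N_x$. This identifies $NM_n$ with $NM$, with Jacobian tending uniformly to $1$. The normal map of $M_n$ becomes

$$\Phi_n(x,y)=x+y+\xi(x)-(I-A_\xi)^{-1}g(x,y). \tag{5}$$

On compact sets, $\|\Phi_n-\Phi\|_{C^k}\preceq\epsilon$. The preimages of a bounded set under the maps $\Phi_n$ lie in a fixed compact set.

**Lemma 5.2.** *There are points $p=(x_0,y_0)$ in a fixed compact set, and unit vectors $v$, such that $A_{y_0}v=v$, the other eigenvalues of $A_{y_0}$ are at distance $\succeq1$ from $1$, and*

$$|\Gamma_{y_0}(v,v,v)|\succeq1,\qquad|\langle g(p),v\rangle|\ge c\epsilon.$$

PROOF: We have $\sup|\nabla^\perp\xi|\ge c\epsilon$. Otherwise a subsequence of $\xi/\epsilon$ would converge uniformly to a nonzero parallel field, contrary to (G5).

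By (G1), the open set $\Omega\subset NM$ where $A_y$ is invertible meets every fiber. So some compact $K\subset\Omega$ contains a ball of fixed radius in every fiber. Since $g$ is linear in $y$, we get $\max_K|g|\ge c\epsilon$. By (4), $|g|\ge c\epsilon/2$ on a ball of radius $\succeq1$ centered in $K$. We may take this ball inside a fixed compact subset of $\Omega$.

By (G2), compactness and Taylor's theorem, there is an integer $j$ such that every small ball of radius $r$ centered in $K$ contains a point where $|q|\ge cr^j$. We obtain $(x_0,y_*)$ with $|q|\succeq1$ and $|g|\ge c\epsilon$. All factors of $q$ are bounded, so each is $\succeq1$ in absolute value.

Some unit eigenvector $v$ of $A_{y_*}$ has $|\langle g,v\rangle|\ge c\epsilon$. Its eigenvalue $\lambda$ is bounded away from $0$ and $\infty$ in absolute value. Take $y_0=y_*/\lambda$. □

Put $z_0=\Phi(p)$, and write points of $\mathbb R^D$ as $z=z_0+w+tv$ with $w\perp v$. On $NM$, let $s=\langle x-x_0,v\rangle$.

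By (1) and Lemma 5.2, the differential of $(w\circ\Phi,s)$ at $p$ has an inverse of norm $\preceq1$. The constants in the inverse and implicit function theorems depend polynomially on such norms and on derivative bounds. Hence both $(w\circ\Phi,s)$ and $(w\circ\Phi_n,s)$ are coordinate systems on a ball of radius $\succeq1$ about $p$. Their inverses have derivatives of each order $\preceq1$, and differ by $\preceq\epsilon$ in $C^2$.

In these respective coordinates the two maps take the form

$$(w,s)\mapsto(w,\phi(w,s)),\qquad(w,s)\mapsto(w,\phi_n(w,s))$$

on a box $\mathcal B=\{|w|\le r',\,|s|\le r\}$ with $r,r'\succeq1$. All derivatives of $\phi$ and $\phi_n$ are $\preceq1$, and $\|\phi_n-\phi\|_{C^2}\preceq\epsilon$. At the origin, $\phi=0$ and $d\phi=0$. The computation in Lemma 4.1 gives $\partial_s^2\phi(0)=-\Gamma_{y_0}(v,v,v)$.

Shrink the box, keeping $r,r'\succeq1$, so that $|\partial_s^2\phi|$ and $|\partial_s^2\phi_n|$ are $\succeq1$ on it. Then shrink $r'$ further, so that for each $w$ both $\phi(w,\cdot)$ and $\phi_n(w,\cdot)$ have a unique critical point, lying in $|s|\le r/2$. These two critical points are at distance $\preceq\epsilon$.

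Let $\beta(w)$ and $\beta_n(w)$ be the critical values. Their graphs are sheets of $F(M)$ and $F(M_n)$. All derivatives of $\beta$ are $\preceq1$. Since $d\beta$ equals $\partial_w\phi$ at the critical point, and similarly for $\beta_n$,

$$\beta(0)=0,\qquad d\beta(0)=0,\qquad|d\beta_n-d\beta|\preceq\epsilon.$$

The number $\beta_n(0)$ is the value of $t\circ\Phi_n$ at a point within distance $\preceq\epsilon$ of $p$. The differential of $t\circ\Phi_n$ at $p$ is $\preceq\epsilon$. So by (5) and $\xi(x_0)\perp v$,

$$|\beta_n(0)+\langle g(p),v\rangle|\preceq\epsilon^2 .$$

Set

$$h=n^{-\gamma/(8D)},\qquad\delta=n^{-2+\gamma/2}=o(\epsilon).$$

Lemma 5.2 and the bound on $d\beta_n-d\beta$ now give

$$|\beta_n(w)-\beta(w)|\ge c\epsilon\quad\text{for }|w|\le3h. \tag{6}$$

### 5.3 Bounding the Mass of a Thin Layer

Let $f(z)=t-\beta(w)$, and for $a=1,3$ let

$$E_a=\{z:|z-z_0|\le ah,\ |f(z)|\le a\delta\}.$$

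*Lower bound for $\mu(E_1)$.* For each $|w|\le h/2$, we have $|\phi(w,s)-\beta(w)|\le\delta$ on an $s$-interval of length $\succeq\sqrt\delta$. These points map into $E_1$, since $|\beta(w)|\preceq h^2$. The density $P$ is bounded below there, so for large $n$

$$n\mu(E_1)\ge n^{1-o(1)}h^{D-1}\sqrt\delta\ge n^{\gamma/8}. \tag{7}$$

*Upper bound for $\nu_{M_n}(E_3)$.* The Lebesgue measure of $E_3$ is $O(\delta)$. We split $\Phi_n^{-1}(E_3)$ into two parts.

First consider the part in the box $\mathcal B$, in the coordinates of $\Phi_n$. Fix $w$ with $|w|\le3h$. If $|\phi_n(w,s)-\beta(w)|\le3\delta$, then $|\phi_n(w,s)-\beta_n(w)|\ge c\epsilon$ by (6). So $s$ is at distance $\succeq\sqrt\epsilon$ from the critical point, and $|\partial_s\phi_n|\succeq\sqrt\epsilon$. Since $\phi_n(w,\cdot)$ is at most two-to-one, this part has measure $\preceq\delta/\sqrt\epsilon$.

Now let $p'\in\Phi_n^{-1}(E_3)$ lie outside the box. Then $\operatorname{dist}(p,p')\succeq1$, while $|\Phi(p')-z_0|\preceq h+\epsilon$. Lemma 4.1 gives $|d\Phi^*_{p'}v|\succeq1$. On $B_{4h}(z_0)$ we have $|\nabla f-v|\preceq h$. Therefore $|d(f\circ\Phi_n)|\succeq1$ at $p'$.

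Cover the relevant compact part of $NM$ by $O(h^{-D})$ coordinate cubes of side $ch$, whose images have diameter at most $h$. On a cube containing such a $p'$, the second derivatives of $f\circ\Phi_n$ are $\preceq1$. So one of its partial derivatives is $\succeq1$ in absolute value throughout the cube. The subset where $|f\circ\Phi_n|\le3\delta$ then has measure $\preceq h^{D-1}\delta$. Summing over cubes, the second part has measure $\preceq\delta/h$.

Altogether,

$$n\nu_{M_n}(E_3)\le n^{1+o(1)}\,\delta\,(\epsilon^{-1/2}+h^{-1})\le n^{o(1)}. \tag{8}$$

*A test set between the layers.* The Taylor polynomial of $f$ at $z_0$, of the fixed degree $\lceil24D/\gamma\rceil$, is within $n^{-3}$ of $f$ on $B_{3h}(z_0)$ for large $n$. Its coefficients are at most $n^{o(1)}$. Round these coefficients, the center $z_0$, the radius $2h$ and the width $2\delta$ to $n^{-3}\mathbb Z$. All errors are $O(n^{-3})=o(\delta)$, so we obtain a test set $E$ with $E_1\subset E\subset E_3$. Proposition 5.1 follows from (7) and (8). □

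### 5.4 Putting the Pieces Together

PROOF OF THEOREM 2.1: By Lemma 3.1, it suffices to prove the conclusion for all typical samples when $n$ is large. Suppose it fails for a typical sample of size $n$, for infinitely many $n$.

By Lemma 5.1, the outputs are eventually graphs of fields $\xi_n$ tending smoothly to $0$. The failure therefore means that $\|\xi_n\|_{C^k}>n^{-2+\gamma}$. By interpolation, $\sup|\xi_n|\ge n^{-2+\gamma/2}$ for large $n$.

Apply Proposition 5.1 with $\gamma/2$. For the resulting test set, (2) gives $\#E\ge\frac12n^{\gamma/16}-\ell_n$. Admissibility of $\hat M_n$ gives $\#E\le n^{o(1)}$. This is a contradiction. □

### 5.5 The Exponent is Sharp

PROOF OF THEOREM 2.3: We first show that

$$\|\mu_a-\mu_0\|_{TV}\le C\sqrt{|a|}. \tag{9}$$

Let $P$ be the Gaussian density on $NM$, and let $\zeta(x,y)=\min_j|1-\lambda_j|$. On each ray $y=r\omega$, the set $\{\zeta\le t\}$ has $dr/r$-measure $O(t)$ for $t\le\frac12$. Since $(1+r)r^me^{-r^2/2\sigma^2}$ is bounded,

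$$\int_{\{\zeta\le t\}}(1+|y|)P\,dx\,dy\le Ct. \tag{10}$$

For small $t$, let $\chi=\chi_0(\zeta/t)$, where $\chi_0$ is a fixed cutoff equal to $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Replacing $P$ by $\chi P$ removes mass $O(t)$.

For a unit vector $e$, put $V=d\Phi^{-1}e=((I-A_y)^{-1}e^\top,e^\perp)$. Integration by parts shows that the derivative of $\Phi_*(\chi P\,dx\,dy)$ in the direction $e$ is $\Phi_*(\operatorname{div}(\chi PV)\,dx\,dy)$. The function $\zeta$ is locally Lipschitz with $|\nabla\zeta|\le C(1+|y|)$, so

$$|\operatorname{div}(\chi PV)|\le C(1+|y|)(1+\zeta^{-2})P\,\mathbf 1_{\{\zeta\ge t\}}.$$

By (10) and a dyadic decomposition in $\zeta$, this has integral $O(1/t)$. Thus $\|\mu_a-\mu_0\|_{TV}\le Ct+C|a|/t$. Taking $t=\sqrt{|a|}$ proves (9).

Choose $a_n$ of length $cn^{-2}$, with $c$ so small that the laws of $n$ samples from $\mu_a$ and $\mu_{a+a_n}$ are within $\frac12$ in total variation. The two cores are at Hausdorff distance $|a_n|$. Let $p_n(a)$ be the probability under $\mu_a$ that $d_H(\hat M_n,M+a)\ge|a_n|/2$. Le Cam's two-point argument gives

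$$p_n(a)+p_n(a+a_n)\ge\tfrac12 .$$

Suppose $p_n\to0$ on a set $S$ of finite positive measure. Integrating over $S$ gives

$$\tfrac12|S|\le2\int_Sp_n+|(S+a_n)\setminus S|\longrightarrow0,$$

which is impossible. □

## 6 Conclusions

In the normal noise model, the location of the hotspots depends on the manifold alone. For a generic manifold of dimension and codimension at least two, the hotspots in turn determine the manifold, and a sample locates it to within $n^{-2+o(1)}$. Its topology can therefore be learned even when the data do not concentrate around it. It remains open whether an efficient algorithm can attain this rate, and how the rate deteriorates when a small amount of tangential noise blurs the hotspots.
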